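# One Step or Exponentially Many: A Sharp Warm-up Threshold for Few-shot Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-shot diffusion model freezes a pre-trained latent score and adapts a linear encoder and decoder. Existing explanations of its speed treat a Gaussian latent, or a one-dimensional latent near the optimum. Neither case contains the main difficulty in high dimension, an unknown rotation of the latent space. We determine when this rotation can be learned quickly. We model it as a Brownian motion on $SO(d)$ run for time $\tau$, and compare $\tau$ with the early stopping time $\delta$.

If $\tau<\delta$, one closed-form update with $n$ samples reaches few-shot loss $O(\kappa+d^2/n+\varepsilon^2)$. Here $\varepsilon^2$ is the $L^2$ pretraining error, and $\kappa$ is a fourth-moment parameter of the latent. No parametric form, smoothness, independence or identifiability is assumed. If $\tau>\delta$, there are latents with $\kappa=3$ on which every algorithm needs $e^{\Omega(d)}$ samples or score queries to reach loss $o(d)$, even with an exponentially accurate pre-trained model. We also prove that bad pretraining causes a loss gap of order $\varepsilon^2$. The mechanism behind the threshold is that a generic misalignment acts on each sample like the noise that the model was pre-trained to remove.

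## 1 Introduction

A pre-trained diffusion model can be customized with far less data and computation than was needed to train it (Ruiz et al., 2023). In the standard theoretical model, source and target data are linear images $A_sz$ and $A_{ta}z$ of a shared latent $z\in\mathbb R^d$, and fine-tuning changes only the linear map (Yang et al., 2024).

Our starting point is *Evaluating the Role of Great Pre-trained Diffusion Models in Few-shot Phase: Warm-up and Acceleration* (Anonymous, n.d.), which we call WA. It argues that a good pre-trained model warms up the few-shot phase, while a bad one leaves a loss gap. It proves local linear convergence for $d=1$, a two-mode Gaussian mixture, an exact latent score and the population loss. General latents are left open.

In high dimension, the span of the target samples reveals the target subspace. A rotation inside that subspace remains unknown. It has $d(d-1)/2$ parameters, the loss is non-convex in it, and the learner sees the latent only through samples and a network. This leads to the following question.

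*How far can the target be from the source before a pre-trained model stops making fine-tuning fast?*

For generic targets we give an exact answer. Brownian motion on rotations moves each latent vector almost as the forward diffusion does, so misalignment can be measured on the clock of the diffusion. A target sample at misalignment time $\tau$ looks like a source sample at noise level $\tau$, and the pre-trained model can denoise it. We show that this recovers the structure visible at noise levels above $\tau$, and that finer structure can be computationally out of reach. Our results are as follows.

- **One step suffices when $\tau<\delta$.** An update using $2n$ network evaluations has expected loss $O(\kappa+d^2/n+\varepsilon^2)$ (Theorem 5.4). The initial parameter error is of order $\sqrt d$, so the result is not local.
- **Exponentially many are needed when $\tau>\delta$.** This holds for every algorithm, with an essentially perfect pre-trained model, and without complexity assumptions (Theorem 4.2).
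- **Bad pretraining leaves a loss gap.** An error $\varepsilon^2$ can force loss $\Omega(\varepsilon^2)$ on every method with at most $e^{c\varepsilon^2}$ samples (Theorem 4.1).

To our knowledge, these are the first computational guarantees for latent alignment in this model with a nonparametric, high-dimensional latent.

## 2 Related Work

**Few-shot diffusion models.** Yang et al. (2024) and Cheng et al. (2025) bound the estimation error of transfer. The former also solve the few-shot problem in closed form for a Gaussian latent. WA is the closest optimization result. Yu and Yu (2026) study the complementary problem, in which the projector is frozen and the latent score is retrained. Shah et al. (2023), Yang et al. (2026) and Wang (2026) analyze training for structured distributions.

**Recovering an orthogonal map.** Our update has the algebraic form of a FastICA step (Hyvärinen, 1999). Subtracting a mean Jacobian also appears in non-Gaussian component analysis (Blanchard et al., 2006) and in message passing (Donoho et al., 2009; Ma and Ping, 2017). Hui and Lindsay (2010) use the Fisher information matrix to measure non-Gaussianity.

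High-dimensional guarantees for ICA assume independent sources or a planted direction (Auddy and Yuan, 2023; Ricci et al., 2025). Krzakala et al. (2013) study randomly perturbed dictionaries with separable priors by methods of statistical physics. Our latent may have dependent coordinates, and our nonlinearity is only square integrable.

**Lower bounds with score oracles.** Random codes give lower bounds for diffusion sampling (Xun and Price, 2026; Chen et al., 2026). We also use random codes, whose geometry goes back to Shannon (1959), to bound the cost of adaptation. Moitra et al. (2026) study the hardness of a different task, steering by a reward.

## 3 Preliminaries

Let $z\sim p$ on $\mathbb R^d$, with $d\ge2$. The variance preserving forward process has marginals
$$z_t=m_tz+\sigma_tg,\qquad m_t=e^{-t},\quad \sigma_t^2=1-e^{-2t}.$$
Write $p_t$ for the density of $z_t$ and $s_t=\nabla\log p_t$. Tweedie's formula states that
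$$s_t(z_t)=-\sigma_t^{-1}\mathbb E[g\mid z_t],\qquad m_t\mathbb E[z\mid z_t]=z_t+\sigma_t^2s_t(z_t).\tag{1}$$

### 3.1 The Two Phases and the Misalignment Time

A *frame* is a $D\times d$ matrix with orthonormal columns.

**Assumption 3.1 (Shared latent).** Source and target samples are distributed as $A_sz$ and $A_{ta}z$, for frames $A_s$ and $A_{ta}$.

Pretraining supplies $A_s$ and a latent score $\hat s_t$ with error
$$\varepsilon_t^2=\mathbb E|\hat s_t(z_t)-s_t(z_t)|^2 .$$
The few-shot phase chooses a frame $V$. Let $q_t^V$ be the law of $Vz$ after forward time $t$, and let $q^{ta}_t=q_t^{A_{ta}}$. The score of $q_t^V$ is $Vs_t(V^\top x)-(I-VV^\top)x/\sigma_t^2$ (Chen et al., 2023). We measure $V$ by the few-shot score matching loss with the true latent score:
$$\mathcal L(V)=\int_\delta^\infty\mathbb E_{q^{ta}_t}\big|\nabla\log q_t^{ta}-\nabla\log q_t^V\big|^2dt=\mathrm{KL}(q^{ta}_\delta\,\|\,q^V_\delta).$$
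The equality is the relative de Bruijn identity.

**Assumption 3.2 (Latent).** For some $\kappa\in[1,d]$ and every symmetric matrix $S$,
$$\mathbb E(z^\top Sz-\operatorname{tr}S)^2\le\kappa\|S\|_F^2 .$$
Moreover, $\mathbb P(\langle u,z\rangle=0)\le1/2$ for every $u\ne0$.

The first condition holds with $\kappa=O(1)$ for four-wise independent standardized coordinates with bounded fourth moments. It also does so for isotropic laws with bounded Poincaré constant, and for large random codes (Lemma A.2). The second condition only ensures that the samples span the target subspace. Section 5.1 treats anisotropic latents.

Whenever $A_s^\top A_{ta}$ is invertible, polar decomposition gives a unique factorization $A_{ta}=UR$, where $R$ is orthogonal and $A_s^\top U$ is symmetric positive definite. The frame $U$ specifies the target subspace, and $R$ is the latent misalignment.

**Assumption 3.3 (Generic target).** The frame $U$ is arbitrary, subject to $A_s^\top U\succ0$. The rotation is $R=R_\tau$ for a known $\tau>0$, where
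$$dR_u=\sqrt{2/d}\sum_{i<j}E_{ij}R_u\,d\beta^{ij}_u-\lambda R_u\,du,\qquad R_0=I .$$
Here $E_{ij}=e_ie_j^\top-e_je_i^\top$, $\lambda=1-1/d$, and the $\beta^{ij}$ are independent standard Brownian motions.

This is Brownian motion on $SO(d)$, which interpolates between the identity and a uniform rotation. Its clock matches the forward process, since $\mathbb ER=e^{-\lambda\tau}I$. In particular,
$$\mathbb E\|U-A_{ta}\|_F^2=2d(1-e^{-\lambda\tau}).$$
All target samples share the same $R$.

**Notations.** The norms $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are Euclidean, Frobenius and operator norms. The letters $g,g'$ denote independent standard Gaussian vectors. We write $M\mu$ for the image of a law $\mu$ under a matrix $M$, and $W_2$ for the Wasserstein distance. Unless stated otherwise, the constants $c,C>0$ depend only on $\tau$ and $\delta$.

## 4 Bad Pretraining and Large Misalignment Prevent Fast Fine-tuning

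Both lower bounds hold already for $D=d$ and $A_s=U=I$. Their proofs are in Appendix B.

### 4.1 A Loss Gap from Bad Pretraining

We first consider an underfitted model that has learned only the Gaussian part of the latent.

**Theorem 4.1.** *Fix $\tau,\delta>0$. There are $c,k_0>0$ such that the following holds for all integers $k_0\le k\le d$. Consider any algorithm that receives the model $\hat s_t(y)=-y$ and at most $e^{ck}$ source and target samples, and returns a frame $V$. There is a latent satisfying Assumption 3.2 with $\kappa=6$ for which*
$$\varepsilon_t^2\le \frac{2k}{e^{2t}-1}\ \text{ for all }t>0,\qquad \mathbb P\big(\mathcal L(V)\ge ck\big)\ge\tfrac12 .$$

The loss uses the true latent score, so this gap comes entirely from a wrong encoder and decoder. With $k=d$, the theorem says that alignment without a useful pre-trained model takes exponentially many samples, for every fixed $\tau>0$.

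### 4.2 A Barrier for Perfect Pretraining

Now let the algorithm query the denoiser adaptively, at any $y$ and any $t>0$. Each answer is exact up to fresh, exponentially small noise:
$$\mathcal O(y,t)=\mathbb E[z\mid z_t=y]+e^{-cd}g .$$

**Theorem 4.2.** *Fix $0<\delta<\tau$. There is $c>0$ such that the following holds for all large $d$. Consider any algorithm that uses at most $e^{cd}$ source samples, target samples and queries to $\mathcal O$, and returns an arbitrary distribution $\hat q$. There is a latent satisfying Assumption 3.2 with $\kappa=3$ for which*
$$\mathbb P\big(\mathrm{KL}(q^{ta}_\delta\,\|\,\hat q)\ge cd\big)\ge1-e^{-cd}.$$

The output is unrestricted, so a larger adapter does not help. The obstruction is the cost of querying. The hard latent is uniform on a codebook with distinct pairwise inner products, and a learner given that codebook recovers $R$ exactly from $O(d)$ samples.

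## 5 Great Pretraining: Warm-up in One Step

Suppose that $\tau<\delta$. Put $h=(\delta-\tau)/3$ and $t=\tau+2h$, and define
$$r(y)=s_t(y)+y,\qquad \hat r(y)=\hat s_t(y)+y,\qquad N=\mathbb E\,r(z_t)r(z_t)^\top .$$
Thus $r$ is the non-Gaussian part of the score.

**Algorithm 1.** The input consists of target samples $x_1,\dots,x_n$ and fresh source latents $z'_1,\dots,z'_n$.

1. Let $\Pi$ project onto the span of the $x_i$. If its rank is below $d$, return $A_s$. Otherwise, the polar factor of $\Pi A_s$ is $U$. Set $\tilde x_i=U^\top x_i=Rz_i$.

2. For each $\tilde x=\tilde x_i$, draw a scalar Brownian motion $b$ and set
$$\rho_u=e^{\sqrt{2/d}\,b_u+(1-2/d)u},\qquad T_u=\frac{2|\tilde x|^2}{d}\int_0^u\rho_v^2\,dv .$$
Set $\chi_i=1$ if $|\tilde x|^2\le e^hd$ and $\sup_{u\le\tau}|\log\rho_u-u|\le h/2$. Otherwise set $\chi_i=0$. When $\chi_i=1$, form
$$y_i=m_t\rho_\tau\tilde x_i+\sqrt{\sigma_t^2-m_t^2T_\tau}\;g_i .$$

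3. Compute
$$\hat J=\frac1{n\sigma_t}\sum_j\mathbf 1_{\{|g_j'|^2\le2d\}}\,\hat r(m_tz_j'+\sigma_tg_j')\,g_j'^\top,\qquad B=\frac1n\sum_i\chi_i\,\hat r(y_i)\,\tilde x_i^\top-e^{-2h}\hat J .$$

4. Return $\hat V=UQ$, where $Q\in O(d)$ maximizes $\operatorname{tr}(BQ)$. This takes one singular value decomposition.

Step 2 noises the target data for roughly time $t-\tau$, while the network is told that the time is $t$. The misalignment supplies the missing noise. Our first lemma, a form of the skew-product decomposition (Itô and McKean, 1965), makes this exact.

**Lemma 5.1 (Misalignment is noise).** *For one target sample, there is a random vector $y^\circ$ that equals $y$ when $\chi=1$ and whose law given $z$ is $\mathcal N(m_tz,\sigma_t^2I)$.*

On average over $R$, the network is therefore evaluated only on its training distribution. This is why $L^2$ accuracy suffices.

The samples share one rotation, so we must also control the update for a fixed $R$. It turns out to be almost linear in $R$.

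**Lemma 5.2 (Linearization).** *Let $f:\mathbb R^d\to\mathbb R^d$ satisfy $\mathbb Ef(z_t)f(z_t)^\top\preceq I$, and put $J=\sigma_t^{-1}\mathbb E[f(m_tz+\sigma_tg)g^\top]$. Then*
$$\mathbb E\Big\|\mathbb E[\chi f(y)\tilde x^\top\mid R]-e^{-2h}J-m_t^{-1}\mathbb E[f(z_t)r(z_t)^\top]R^\top\Big\|_F^2\le C\kappa .$$

For an accurate model, this gives $B\approx NR^\top/m_t$. The update carries little information in directions where $N$ is small. The next lemma shows that errors in those directions are harmless.

**Lemma 5.3 (Cost of a rotation).** *Let $P$ be a smooth positive density with finite second moment and finite Fisher information, and let $r_P(y)=\nabla\log P(y)+y$. For every $M\in O(d)$,*
$$W_2^2(MP,P)\le\frac{\pi^2}4\,\mathbb E_P|(M-I)r_P|^2 .$$

Together, these lemmas yield the main guarantee.

**Theorem 5.4.** *Under Assumptions 3.1–3.3, let $\tau<\delta$ and $n\ge4d$. Algorithm 1 satisfies*
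$$\mathbb E\,\mathcal L(\hat V)+\mathbb E\,W_2^2(q^{ta}_\delta,q^{\hat V}_\delta)\le C\Big(\kappa+\frac{d^2}n+\varepsilon_t^2\Big).$$
*If $N\succeq\nu I$ for some $\nu>0$, then also*
$$\mathbb E\|\hat V-A_{ta}\|_F^2\le\frac C\nu\Big(\kappa+\frac{d^2}n+\varepsilon_t^2\Big).$$
*The constant $C$ is polynomial in $e^\delta$ and $1/(\delta-\tau)$. The model $\hat s_t$ may use fresh randomness at each call.*

The last sentence covers the oracle $\mathcal O$, so Theorems 4.2 and 5.4 concern the same problem. For bounded $\kappa\ge3$, one update makes the loss per latent dimension vanish when $\tau<\delta$ and $n/d\to\infty$. When $\tau>\delta$, no subexponential algorithm does so for all such latents.

**Example 5.5.** Let the coordinates of $z$ be independent copies of the two-mode mixture in WA, with fixed nonzero mean parameter and rescaled to unit variance. This latent has $2^d$ components. It has $\kappa=2$ and $N=\nu I$, where $\nu>0$ does not depend on $d$. For any fixed $\tau$, run Algorithm 1 with $h=1$. If $\varepsilon_t=O(1)$, one update reduces the squared parameter error from $\Theta(d)$ to $O(1+d^2/n)$.

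For $4d\le n\le d^2$, further optimization can improve this by at most a constant factor.

**Proposition 5.6.** *In Example 5.5 with $D=d$, every estimator $Q\in O(d)$, even one that knows $p$, satisfies $\mathbb E\|Q-R\|_F^2\ge cd^2/(n+d)$. Here $c$ depends on $\tau$ and the mixture.*

*Remark 5.7 (Relation to gradient descent).* Up to scalar factors, the first term of $B^\top$ estimates the gradient at $Q=I$ of the model's log-likelihood relative to a Gaussian. If $\hat J$ is a negative multiple of $I$, Step 4 is a projected gradient step. In general, $\hat J$ plays the role of a matrix-valued step size.

### 5.1 Discussion

**A criterion for great pretraining.** The theorem uses the network at a single noise level. For $\kappa=o(d)$, an error $\varepsilon_t^2=o(d)$ at that level suffices for vanishing loss per dimension. Theorem 4.1 shows that an error of order $d$ does not.

**Generated samples.** With the frozen network, the reverse process splits into the pre-trained latent sampler and a Gaussian part orthogonal to $\hat V$. Its $W_2$ error is therefore at most $W_2(q_\delta^{ta},q_\delta^{\hat V})$ plus the error of the same sampler on the source.

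**General covariance.** Near-isotropy is unnecessary if the decoder may be a general linear map.

**Theorem 5.8.** *Suppose that $\Sigma=\mathbb Ezz^\top$ is known, with $\operatorname{tr}\Sigma=d$ and $\|\Sigma\|_{\rm op}\le L$. Keep the hypotheses of Theorem 5.4, but replace $\operatorname{tr}S$ by $\operatorname{tr}(S\Sigma)$ in Assumption 3.2. A one-step variant of Algorithm 1 returns a frame $\hat U$ and a $d\times d$ matrix $\Lambda$. Let $\hat q_t$ be the law of $\hat U\Lambda z_t+\sigma_t(I-\hat U\hat U^\top)g$, and let $\hat q_\delta$ be its forward evolution to time $\delta$. Then*
$$\mathbb E\,W_2^2(q^{ta}_t,\hat q_t)+\mathbb E\,\mathrm{KL}(q^{ta}_\delta\|\hat q_\delta)\le C_{\tau,\delta,L}\Big(\kappa+\frac{d^2}n+\varepsilon_t^2\Big).$$

## 6 Conclusion

A pre-trained diffusion model makes fine-tuning fast when the change of task resembles noise that it has learned to remove. For Brownian misalignment, the worst-case threshold is exactly the early stopping time. Below it, one update achieves a parametric statistical error and inherits the pretraining error additively. Above it, exponentially many queries or samples can be necessary.

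**Future Work and Limitation.** The upper bound concerns Algorithm 1, not plain gradient descent. It assumes a Brownian rotation with known $\tau$, and we do not treat the critical case $\tau=\delta$. The term $\kappa$ does not vanish with $n$, and we do not know whether further steps can remove it. A mixture of a few very different subspaces has $\kappa$ of order $d$, where our bound is uninformative.

# Appendix

## A Basic Calculations

**Lemma A.1.** *For every smooth $F:\mathbb R^{d\times d}\to\mathbb R$, all unit vectors $v,v'$ and all $x>0$,*
$$\operatorname{Var}F(R)\le\frac{4\tau}d\,\mathbb E\|\nabla F(R)\|_F^2,\tag{2}$$
$$\mathbb P\big(\langle v,Rv'\rangle\ge e^{-\lambda\tau}+x\big)\le e^{-(d-1)x^2/2}.\tag{3}$$

**Proof.** Let $X_{ij}F(R)=\langle\nabla F(R),E_{ij}R\rangle$. The generator $d^{-1}\sum_{i<j}X_{ij}^2$ is a multiple of the Casimir operator, so its semigroup $\mathsf P_u$ commutes with every $X_{ij}$. By Jensen's inequality,
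$$\operatorname{Var}F(R)=\frac2d\int_0^\tau\mathsf P_u\sum_{i<j}(X_{ij}\mathsf P_{\tau-u}F)^2(I)\,du\le\frac{2\tau}d\,\mathbb E\sum_{i<j}(X_{ij}F(R))^2 .$$
The matrices $E_{ij}R$ are mutually orthogonal with squared norm $2$, which gives (2).

The martingale $e^{\lambda u}\langle v,R_uv'\rangle$ starts at a value at most $1$. Its quadratic variation at time $\tau$ is at most $\frac2d\int_0^\tau e^{2\lambda u}du\le e^{2\lambda\tau}/(d-1)$. The exponential martingale inequality gives (3). ∎

**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_K$ be i.i.d., either standard Gaussian in $\mathbb R^k$ or uniform on the sphere of radius $\sqrt k$. If $k\ge3$ and $K\ge2k$, their empirical law satisfies Assumption 3.2 with $\kappa=3$, with probability $1-O(k^4/K)$.*

**Proof.** Put $H_j=\zeta_j\zeta_j^\top-I$. The best $\kappa$ is the operator norm of $K^{-1}\sum_jH_j\otimes H_j$. The mean of this operator has norm at most $2$. Indeed, $\mathbb E\langle H_1,S\rangle^2$ equals $2\|S\|_F^2$ in the Gaussian case, and $\frac{2k}{k+2}(\|S\|_F^2-(\operatorname{tr}S)^2/k)$ in the spherical case.

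The expected squared Hilbert–Schmidt deviation from the mean is at most $\mathbb E\|H_1\|_F^4/K=O(k^4/K)$. Now apply Markov's inequality. Almost surely, each hyperplane through the origin contains at most $k-1$ of the points. ∎

We use two further standard facts. Data processing gives, for every event $A$,
$$\mathrm{KL}(\mu\|\mu')\ge\mu(A)\log\frac1{\mu'(A)}-\log2.\tag{4}$$
Cauchy–Schwarz, applied to each coordinate of a random vector $\xi$, gives
$$\|\mathbb E[f\xi^\top]\|_F^2\le\|\mathbb Eff^\top\|_{\rm op}\,\mathbb E|\xi|^2.\tag{5}$$

## B The Proofs for Bad Pretraining and Large Misalignment

In both proofs we draw the latent at random, independently of $R$. Averaging then yields a fixed latent with the stated properties. Each of the two samples has size $n$.

**Proof of Theorem 4.1.** Put $x=(1-e^{-\tau/2})/3$ and $\theta=m_\delta(1-x)$. By Bernstein's inequality, there is $\eta>0$ such that $\mathbb P(\langle g,g'\rangle\ge\theta k)\le e^{-2\eta k}$ for $g,g'\in\mathbb R^k$.

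Draw $K=\lceil e^{\eta k}\rceil$ standard Gaussian codewords $\zeta_j\in\mathbb R^k$. Let $z=(\zeta,g')$, where $\zeta$ is a uniform codeword and $g'\in\mathbb R^{d-k}$. Take $c\le\eta/4$. All limits below are as $k\to\infty$, uniformly in $d\ge k$.

*The latent is admissible.* With probability $1-o(1)$, the conclusion of Lemma A.2 holds. Then $\|\mathbb E\zeta\zeta^\top\|_{\rm op}\le3$ and $\mathbb E|\zeta|^2\le2k$. The three block terms of $z^\top Sz-\operatorname{tr}S$ are orthogonal in $L^2$, so its second moment is at most
$$3\|S_{11}\|_F^2+12\|S_{12}\|_F^2+2\|S_{22}\|_F^2\le6\|S\|_F^2 .$$
The hyperplane condition is inherited from the code.

By (1), $s_t(z_t)+z_t$ vanishes on the last $d-k$ coordinates. On the first $k$ it equals $\mathbb E[m_t\zeta-m_t^2g/\sigma_t\mid z_t]$. Hence $\varepsilon_t^2\le2km_t^2/\sigma_t^2$, as claimed.

*The output is independent of $R$.* With probability $1-o(1)$, the $2n$ sampled codeword indices are distinct. Condition on such indices. The observed samples are then i.i.d. standard Gaussian vectors, whatever the value of $R$. Thus $V$ is independent of $R$, and $M=V^\top R$ is independent of the unseen codewords.

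Let $M_{11}$ be the upper left $k\times k$ block of $M$. Given $V$, its trace has mean at most $e^{-\tau/2}k=(1-3x)k$. Its variance is at most $4\tau$ by (2). Therefore $\operatorname{tr}M_{11}\le(1-2x)k$ with probability $1-o(1)$. Fix such an $M$.

*A separating event.* Write $y_{[k]}$ for the first $k$ coordinates of $y$, and let
$$A=\{y:\langle\zeta_j,y_{[k]}\rangle\ge\theta k\text{ for some unseen }j\}.$$
Suppose that $z$ uses an unseen codeword $\zeta_j$, and average over the unseen codewords. Then $\langle\zeta_j,(z_\delta)_{[k]}\rangle$ is a sum of $k$ i.i.d. subexponential variables with mean $m_\delta>\theta$. For small enough $c$,
$$\mathbb E\,p_\delta(A^c)\le2n/K+e^{-\Omega(k)}\le e^{-8ck}.$$

On the other hand, $\langle\zeta_j,(Mz_\delta)_{[k]}\rangle$ has mean $m_\delta\operatorname{tr}M_{11}\le(\theta-m_\delta x)k$ and variance at most $2k$. Every other unseen codeword is independent of the standard Gaussian vector $Mz_\delta$. Hence
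$$\mathbb E\,(Mp_\delta)(A)\le2n/K+O(1/k)+Ke^{-2\eta k}=o(1).$$

By Markov's inequality, with probability $1-o(1)$ we have $(Mp_\delta)(A^c)\ge1/2$ and $p_\delta(A^c)\le e^{-4ck}$. Since $\mathcal L(V)=\mathrm{KL}(Mp_\delta\|p_\delta)$, inequality (4) gives $\mathcal L(V)\ge2ck-\log2\ge ck$. ∎

**Proof of Theorem 4.2.** Let $\theta_0<\theta_1<\dots<\theta_6$ be equally spaced with gap $\gamma$, from $\theta_0=\arccos e^{-\delta}$ to $\theta_6=\arccos e^{-\tau}$. A spherical cap of fixed angle $\theta<\pi/2$ has measure $\mathrm{cap}(\theta)=(\sin\theta)^{d+o(d)}$ (Shannon, 1959).

Let $p$ be uniform on $K=\lceil(\sin\theta_3)^{-d}\rceil$ i.i.d. uniform points $\zeta_j$ of the sphere of radius $\sqrt d$. By the cap estimate and (3), there is $\eta>0$ such that, for large $d$,
$$K\,\mathrm{cap}(\theta_2)\le e^{-\eta d},\quad K\,\mathrm{cap}(\theta_4)\ge4e^{\eta d},\quad\sup_{v,v'}\mathbb P\big(\angle(v,Rv')\le\theta_5\big)\le e^{-\eta d}.\tag{6}$$

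Set $c=\eta/8$. The sampled indices are distinct except with probability $4n^2/K$. Condition on this, and relabel so that the target samples are $x_i=R\zeta_i$ for $i\le n$. Call $\mathcal C=(\zeta_j)_{j>n}$ the background. It contains the source samples. The three objects $\mathcal C$, $(x_i)_{i\le n}$ and $R$ are independent.

*Two properties of the background.* Except with probability $e^{-\Omega(d^2)}$, every direction $v$ satisfies the following.

(a) At least $e^{\eta d}$ background points lie within angle $\theta_5$ of $v$.

(b) $\sum_{j>n}\mathbb P_R(\angle(v,R\zeta_j)\le\theta_1)\le d^2e^{-\eta d}$.

To see this, take an angular $\gamma$-net of size $e^{O(d)}$. It suffices to prove (a) with $\theta_4$, and (b) with $\theta_2$, at each net point.

For (a), the count is binomial with mean at least $2e^{\eta d}$. Chernoff's bound gives failure probability at most $\exp(-e^{\eta d}/4)$. For (b), multiply the terms by $e^{\eta d}$. By (6), they become independent variables in $[0,1]$ with total mean at most $1$. Their sum exceeds $d^2$ with probability at most $\exp(e-1-d^2)$. A union bound proves both properties.

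*The oracle reveals nothing about $R$.* Consider an ideal run, in which the oracle uses the uniform law on $\mathcal C$ in place of $p$. Its queries and its output $\hat q^\circ$, jointly with $\mathcal C$ and the $x_i$, are independent of $R$.

For a query $y\ne0$, we have $\angle(y,\zeta_i)=\angle(Ry,x_i)$. By (6), except with probability $e^{2cd-\eta d}$, this angle exceeds $\theta_5$ for all queries and all $i\le n$.

The posterior weight of $\zeta_j$ is proportional to $\exp(m_t\langle\zeta_j,y\rangle/\sigma_t^2)$, which decreases with the angle. By (a), the points $\zeta_1,\dots,\zeta_n$ then have total posterior weight at most $ne^{-\eta d}$, for every $t$. The same bound holds at $y=0$.

The true and ideal denoisers thus differ by at most $2\sqrt d\,ne^{-\eta d}$. After the oracle adds its noise, the two answers differ by at most $\sqrt d\,e^{2cd-\eta d}$ in total variation. Coupling the answers successively gives $\hat q=\hat q^\circ$, except with additional probability $\sqrt d\,e^{3cd-\eta d}$.

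*The ideal output misses the target.* Let $A$ be the set of vectors within angle $\theta_1$ of some $R\zeta_j$ with $j>n$. The angle between $z_\delta$ and $z$ converges in probability to $\theta_0$, so $q_\delta^{ta}(A)\ge1/2$ for large $d$.

By independence and (b), $\mathbb E_R\,\hat q^\circ(A)\le d^2e^{-\eta d}$. Hence $\hat q^\circ(A)\le e^{-\eta d/2}$, except with probability $d^2e^{-\eta d/2}$. Now (4) gives
$$\mathrm{KL}(q_\delta^{ta}\|\hat q)\ge\eta d/4-\log2\ge cd .$$
All exceptional probabilities, including that in Lemma A.2, sum to $o(e^{-cd})$. ∎

## C The Proofs for Great Pretraining

In C.1 and C.2 we allow a general reference matrix $\Sigma$, with $0\preceq\Sigma\preceq LI$, $\operatorname{tr}\Sigma=d$ and
$$\mathbb E(z^\top Sz-\operatorname{tr}S\Sigma)^2\le\kappa\|S\|_F^2 .$$
Constants may depend on $L$. Theorem 5.4 uses $\Sigma=I$. By duality, every scalar function $\varphi$ satisfies
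$$\|\mathbb E[\varphi(z)(zz^\top-\Sigma)]\|_F^2\le\kappa\,\mathbb E\varphi(z)^2.\tag{7}$$
Taking $\varphi=1$ gives $\|\mathbb Ezz^\top\|_{\rm op}\le L+\sqrt\kappa$. Put $t_1=\tau+h$, $v=e^{2t_1}-1$ and $\alpha=e^{-2h}$.

### C.1 Proof of Lemma 5.1

Fix $z$ and let $Y_u=\rho_uR_uz$. Itô's formula gives $d\rho=\rho(\sqrt{2/d}\,db+\lambda\,du)$, so the drifts in $Y$ cancel. The rotation contributes covariation $\frac2d(|Y|^2I-YY^\top)du$, and $\rho$ contributes $\frac2dYY^\top du$. Thus $Y$ is a local martingale with covariation $I\,dT_u$.

Let $u_*=\tau\wedge\inf\{u:T_u\ge v\}$. For each $\xi\in\mathbb R^d$, the process $\exp(i\langle\xi,Y_u\rangle+|\xi|^2T_u/2)$ stopped at $u_*$ is a bounded martingale. It follows that $Y_{u_*}+\sqrt{v-T_{u_*}}\,g$ has the characteristic function of $\mathcal N(z,vI)$. Define
$$w^\circ=m_{t_1}\big(Y_{u_*}+\sqrt{v-T_{u_*}}\,g\big),\qquad y^\circ=m_hw^\circ+\sigma_hg'.$$
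Then $(z,w^\circ,y^\circ)$ is distributed as the forward process at times $0,t_1,t$.

When $\chi=1$, we have $T_\tau\le e^{2h}(e^{2\tau}-1)<v$. Hence $u_*=\tau$, and
$$w^\circ=aRz+a'g,\qquad a=m_{t_1}\rho_\tau\le1,\quad a'=m_{t_1}\sqrt{v-T_\tau}.$$
The Gaussian part of $y^\circ$ then has variance $m_h^2a'^2+\sigma_h^2=\sigma_t^2-m_t^2T_\tau$. So the algorithm's $y$ can be realized as $y^\circ$. ∎

We record two consequences. By Chebyshev's inequality, $\mathbb P(|z|^2>e^hd)\le\kappa/(h^2d)$. By Doob's inequality, $\mathbb E\sup_{u\le\tau}(\log\rho_u-u)^2\le C/d$. Hence $\mathbb P(\chi=0)\le C\kappa/d$.

When $\chi=1$, we also have $|a-m_h|\le|\log\rho_\tau-\tau|$. Using $\mathbb E(|z|^2-d)^2\le\kappa d$ and Cauchy–Schwarz, we obtain
$$\mathbb E(\chi a-m_h)^2\le C\kappa/d,\qquad\mathbb E[(1-\chi)|z|^2]\le C\kappa.\tag{8}$$

### C.2 Proof of Lemma 5.2

We apply the Poincaré inequality twice, in the spirit of Chatterjee (2009). By truncation and continuity in $L^2(p_t)$, we may assume that $f$ is bounded. The function $f$ may also depend on an independent random seed, which is then included in all expectations.

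Let $\bar f(w)=\mathbb Ef(m_hw+\sigma_hg')$. Gaussian integration by parts gives
$$\nabla\bar f=\frac{m_h}{\sigma_h}\mathbb E[fg'^\top],\qquad\nabla^2\bar f=\frac{m_h^2}{\sigma_h^2}\mathbb E[f\otimes(g'g'^\top-I)].$$
Since $m_h^2/\sigma_h^2\le1/(2h)$ and $\mathbb E|f(y^\circ)|^2\le d$, Bessel's inequality yields
$$\mathbb E\|\nabla\bar f(w^\circ)\|_F^2\le\frac d{2h},\qquad\mathbb E\|\nabla^2\bar f(w^\circ)\|_F^2\le\frac d{2h^2}.\tag{9}$$
Regressing $g'$ on the total noise $y^\circ-m_tz$ shows that $\mathbb E\nabla\bar f(w^\circ)=m_hJ$. Also $\|J\|_{\rm op}\le1/\sigma_t$.

Regard $\chi,a,a'$ as functions of $(|z|,b)$, so that they are independent of $R$. For any $d\times d$ matrix $M$, define
$$\Phi(M)=\mathbb E[\chi\,\bar f(aMz+a'g)\,z^\top],\qquad\Psi(M)=\Phi(M)-\alpha JM\Sigma .$$
Then $\mathbb E[\chi f(y)\tilde x^\top\mid R]=\Phi(R)R^\top$. Put
$$\Gamma=m_t^2\Sigma+\sigma_t^2I,\qquad r(y)=\Gamma^{1/2}s_t(y)+\Gamma^{-1/2}y .$$
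We prove the following bound, which is the lemma when $\Sigma=I$:
$$\mathbb E\big\|\Psi(R)-m_t^{-1}\mathbb E[f(z_t)r(z_t)^\top]\Gamma^{1/2}\big\|_F^2\le C\kappa.\tag{10}$$

**The mean.** By (1), $J=-\mathbb E[fs_t^\top]$, and
$$\mathbb E[f(z_t)z^\top]-m_tJ\Sigma=m_t^{-1}\mathbb E[f\,(z_t+\Gamma s_t)^\top]=m_t^{-1}\mathbb E[fr^\top]\Gamma^{1/2}.$$
We have $\alpha\,\mathbb ER=m_te^{\tau/d}I$. By C.1, $\mathbb E\Psi(R)$ differs from the displayed matrix by
$$-\mathbb E[(1-\chi)f(y^\circ)z^\top]-m_t(e^{\tau/d}-1)J\Sigma .$$
The first term has squared norm at most $C\kappa$, by (5) and (8). The second has squared norm at most $C/d$.

**The variance.** Define
$$G(z,M)=\mathbb E_{b,g}[\chi a\nabla\bar f(aMz+a'g)],\qquad\bar G(M)=\mathbb E_zG(z,M).$$
Differentiation gives
$$\frac{\partial\Psi_{ij}}{\partial M_{kl}}=\mathbb E_z[G_{ik}(z_lz_j-\Sigma_{lj})]+(\bar G-\alpha J)_{ik}\Sigma_{lj}.$$
Sum the squares over all four indices at $M=R$, and take expectations. By (7), Jensen's inequality and (9), the first term contributes at most $\kappa\,\mathbb E\|G(z,R)\|_F^2\le C\kappa d$. Since $\|\Sigma\|_F^2\le Ld$, inequality (2) gives
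$$\mathbb E\|\Psi(R)-\mathbb E\Psi(R)\|_F^2\le C\kappa+C\,\mathbb E\|\bar G(R)-\alpha J\|_F^2.\tag{11}$$

It remains to bound the last term. Since $\alpha J=m_h\mathbb E\nabla\bar f(w^\circ)$,
$$\mathbb E\bar G(R)-\alpha J=\mathbb E[(\chi a-m_h)\nabla\bar f(w^\circ)]=\frac{m_h}{\sigma_h}\mathbb E[f(y^\circ)(\chi a-m_h)g'^\top].$$
The vector $g'$ is independent of $\chi a$. By (5) and (8), this matrix has squared norm at most $C\kappa$.

For the fluctuation of $\bar G$, we have
$$\frac{\partial\bar G_{ik}}{\partial M_{jl}}=\mathbb E\big[\chi a^2\,\partial_j\partial_k\bar f_i(aMz+a'g)\,z_l\big].$$
Apply (5) with $z$ in the role of $f$, and then (9). The expected sum of squares at $M=R$ is at most $C(L+\sqrt\kappa)d$. A second use of (2) gives
$$\mathbb E\|\bar G(R)-\mathbb E\bar G(R)\|_F^2\le C\kappa .$$
Substituting both estimates in (11) proves (10). ∎

### C.3 Proof of Lemma 5.3

We use the fact, familiar from non-reversible diffusions (Hwang et al., 1993), that a skew-symmetric matrix times the score is a measure-preserving velocity field.

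First suppose that $\det M=1$. Write $M=e^\Omega$, with $\Omega$ skew-symmetric and all rotation angles in $[-\pi,\pi]$. Then
$$\Omega^\top\Omega\preceq\frac{\pi^2}4(M-I)^\top(M-I).$$
The densities $P_u=e^{u\Omega}P$ solve $\partial_uP_u+\operatorname{div}(P_u\Omega y)=0$. Since $\operatorname{div}(\Omega\nabla P_u)=0$, they also solve the continuity equation with velocity
$$\Omega\big(y+\nabla\log P_u(y)\big)=e^{u\Omega}\,\Omega\,r_P(e^{-u\Omega}y).$$
The squared $L^2(P_u)$ norm of this velocity is $\mathbb E_P|\Omega r_P|^2$ for every $u$.

For a solution of the continuity equation, the $W_2$ distance between the endpoints is at most the time integral of the $L^2$ norm of the velocity (Ambrosio et al., 2008, Theorem 8.3.1). This proves the claim.

If $\det M=-1$, apply the first case to $P\otimes\mathcal N(0,1)$ and $M\oplus(-1)$. The new coordinate of the residual score is zero, and dropping that coordinate does not increase $W_2$. ∎

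### C.4 Proof of Theorem 5.4

**The subspace.** Until it is full, the rank of the sample increases with probability at least $1/2$ at each draw. By Hoeffding's inequality, Step 1 fails with probability at most $e^{-n/8}\le e^{-d/2}$.

Joint convexity of KL, applied to the Gaussian transition kernels, gives
$$\mathrm{KL}(\mu_\delta\|\mu'_\delta)\le\frac{W_2^2(\mu_t,\mu'_t)}{4h}\tag{12}$$
for any two forward processes. Also $W_2(\mu_\delta,\mu'_\delta)\le W_2(\mu_t,\mu'_t)$.

Since $\mathbb E|z|^2\le2d$, every frame has loss and squared $W_2$ error at most $Cd$. The failure event therefore contributes at most $C$. We may now analyze the algorithm with the true $U$ supplied.

**The update matrix.** Let $\hat N=\mathbb E\hat r(z_t)\hat r(z_t)^\top$. Using the pseudoinverse, write $\hat r=\hat N^{1/2}f$ with $\mathbb Eff^\top\preceq I$. This factorization is used only in the analysis.

Given $R$, the matrices $\chi_if(y_i)\tilde x_i^\top$ are i.i.d. with mean $\Phi(R)R^\top$. By Lemma 5.1, their unconditional second moment is at most $e^hd^2$. Their average therefore has mean squared error at most $e^hd^2/n$.

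Let $\hat J_f$ be the version of $\hat J$ built from $f$. Its variance is at most $2d^2/(n\sigma_t^2)$. By (5), its squared bias as an estimate of $J$ is at most
$$\sigma_t^{-2}\,\mathbb E\big[|g|^2\mathbf 1_{\{|g|^2>2d\}}\big]\le4\sigma_t^{-2}.$$
Combining these estimates with Lemma 5.2 gives
$$BR=m_t^{-1}\mathbb E[\hat rr^\top]+\hat N^{1/2}Z,\qquad\mathbb E\|Z\|_F^2\le C(\kappa+d^2/n).\tag{13}$$

**The orthogonal projection.** Fix the data, and put $M=R^\top Q$. In this paragraph, expectations are over a fresh $z_t$ only. Define
$$\Delta^2=\mathbb E|(M-I)r|^2=2\operatorname{tr}(N(I-M))=\mathbb E|(M-I)^\top r|^2 .$$
The optimality of $Q$ implies $\operatorname{tr}(BR(I-M))\le0$. By (13),
$$\mathbb E[r^\top(I-M)\hat r]\le\|Z\|_F\,\|(M-I)\hat N^{1/2}\|_F .$$
Since $\mathbb E|\hat r-r|^2=\varepsilon_t^2$, the left side is at least $\Delta^2/2-\Delta\varepsilon_t$. The last factor on the right equals $(\mathbb E|(M-I)\hat r|^2)^{1/2}$, which is at most $\Delta+2\varepsilon_t$.

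With $w=\varepsilon_t+\|Z\|_F$, these bounds give $\Delta^2\le2\Delta w+w^2$. Hence
$$\Delta\le3(\varepsilon_t+\|Z\|_F).\tag{14}$$

**The loss.** Couple the noise orthogonal to $U$ identically in the two models. Lemma 5.3 gives
$$W_2(q_t^{ta},q_t^{\hat V})\le W_2(Rp_t,Qp_t)=W_2(p_t,Mp_t)\le\frac\pi2\Delta .$$
The first claim now follows from (12)–(14).

If $N\succeq\nu I$, then $\|\hat V-A_{ta}\|_F^2=\|M-I\|_F^2\le\Delta^2/\nu$. The failure event of Step 1 is absorbed because $\nu\le\operatorname{tr}N/d\le C$. This proves the second claim.

Every constant above is bounded by a polynomial in $e^\delta$, $1/h$ and $\sigma_t^{-2}\le1+1/(4h)$. ∎

### C.5 Proof of Proposition 5.6

This is a van Trees argument on $SO(d)$. Let $\varpi$ be the density of $R$ with respect to Haar measure. It is the heat kernel of $\sum X_{ij}^2$ at time $u=\tau/d$.

The group is compact with nonnegative Ricci curvature, so the inequality of Li and Yau (1986) gives
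$$|\nabla\log\varpi|^2-\partial_u\log\varpi\le\frac{\dim SO(d)}{2u}.$$
Integrating against $\varpi$ yields $\mathbb E\sum_{i<j}(X_{ij}\log\varpi)^2\le d^3/(4\tau)$.

Let $\ell_{ij}=X_{ij}\log\big(\varpi(R)\prod_kp(R^\top x_k)\big)$. The sample terms are independent and centered given $R$. Each contributes at most $\mathbb E[|z|^2|\nabla\log p(z)|^2]\le Cd^2$, since the score of this latent grows linearly. Thus
$$\mathbb E\sum_{i<j}\ell_{ij}^2\le Cd^2(n+d).$$
Integration by parts and the identity $\sum_{i<j}E_{ij}^2=-(d-1)I$ give
$$\mathbb E\sum_{i<j}\langle Q-R,E_{ij}R\rangle\,\ell_{ij}=(d-1)\,\mathbb E\operatorname{tr}(Q^\top R).$$
Put $\mathcal E=\mathbb E\|Q-R\|_F^2$. By Cauchy–Schwarz,
$$(d-1)^2(d-\mathcal E/2)^2\le C\,\mathcal E\,d^2(n+d).$$
Hence either $\mathcal E\ge d$ or $\mathcal E\ge cd^2/(n+d)$. ∎

### C.6 Proof of Theorem 5.8

Use $\Gamma$ and $r$ from C.2, and put $\hat r(y)=\Gamma^{1/2}\hat s_t(y)+\Gamma^{-1/2}y$. Then $\mathbb E|\hat r-r|^2\le L\varepsilon_t^2$. Since $\mathbb Es_ts_t^\top\preceq I/\sigma_t^2$ and $\mathbb Ez_tz_t^\top=\Gamma$, we also have $\|\mathbb Err^\top\|_{\rm op}\le C$.

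Let $\hat\Sigma$ be $\frac1n\sum_i\tilde x_i\tilde x_i^\top$ with its eigenvalues clipped at $L$. Clipping is a Frobenius projection onto a convex set containing $R\Sigma R^\top$, so
$$\mathbb E\|\hat\Sigma-R\Sigma R^\top\|_F^2\le\mathbb E|z|^4/n\le2d^2/n .$$
Put $\hat\Gamma=m_t^2\hat\Sigma+\sigma_t^2I$. Lipschitz scalar functions act on symmetric matrices with the same Lipschitz constant in Frobenius norm. Therefore
$$\mathbb E\|\hat\Gamma^{\pm1/2}-R\Gamma^{\pm1/2}R^\top\|_F^2\le Cd^2/n.\tag{15}$$

The variant of Algorithm 1 sets $\hat U=U$ and
$$B=\Big(\frac1n\sum_i\chi_i\hat r(y_i)\tilde x_i^\top-\alpha\hat J\hat\Sigma\Big)\hat\Gamma^{-1/2},\qquad\Lambda=\hat\Gamma^{1/2}Q\Gamma^{-1/2},$$
with $Q$ as in Step 4. If Step 1 fails, it returns $\hat U=A_s$ and $\Lambda=I$, which again costs at most $C$.

Factor $\hat r=\hat N^{1/2}f$ as in C.4, and note that
$$\hat J_f\hat\Sigma-JR\Sigma R^\top=(\hat J_f-J)\hat\Sigma+J(\hat\Sigma-R\Sigma R^\top).$$
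By (10) and the sampling bounds in C.4, the bracket in $B$ equals
$$\hat N^{1/2}\big(m_t^{-1}\mathbb E[fr^\top]\Gamma^{1/2}R^\top+Z'\big),\qquad\mathbb E\|Z'\|_F^2\le C(\kappa+d^2/n).$$
The matrices $\mathbb E[fr^\top]$, $\Gamma^{1/2}$ and $\hat\Gamma^{-1/2}$ have bounded operator norms. Multiplying by $\hat\Gamma^{-1/2}R$ and using (15) therefore gives (13). So (14) holds with $\sqrt L\,\varepsilon_t$ in place of $\varepsilon_t$.

Let $P$ be the law of $\Gamma^{-1/2}z_t$. Its second moment matrix is $I$, and $r_P(\Gamma^{-1/2}y)=r(y)$. By the triangle inequality and Lemma 5.3,
$$W_2(\Lambda p_t,Rp_t)=W_2(\hat\Gamma^{1/2}QP,\,R\Gamma^{1/2}P)\le\|\hat\Gamma^{1/2}-R\Gamma^{1/2}R^\top\|_F+\frac\pi2\sqrt L\,\Delta .$$
Squaring, taking expectations and applying (12) completes the proof. ∎
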